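# The Price of Uncoupled Stabilization in Linear Dynamical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents who act on one unstable $d$-dimensional linear system with bounded disturbances. Each agent knows the state matrix and its own input matrix, and observes only the state. Regret guarantees for such games take stability as given. We determine what it costs to obtain it.

Even when the system is well conditioned and the agents collectively know it exactly, the smallest achievable peak of the state is $\exp(\Theta(\sqrt{Nd}))$ for $2\le N\le d^{1/3}$, and $\exp(\widetilde\Theta(d^{2/3}))$ for $d^{1/3}\le N\le d^{2/3}$. If the agents know their own matrices only up to an inverse polynomial error, the optimal peak is $\exp(\widetilde\Theta(\min\{d,N+d^{2/3}\}))$ for every $N\ge2$. Exact matrices together with exact observation of the aggregate input make the peak a constant. The same exponents govern the start-up term of the regret in common-interest games.

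The lower bounds hold for all randomized nonlinear strategies, including those that signal through the plant. They combine a bound on the information such signals can carry with a round-elimination argument for intersecting random subspaces.

## 1 Introduction

In a linear dynamical game, several agents steer a single state:

$$x_{t+1}=Ax_t+B_1u_t^1+\dots+B_Nu_t^N+w_t. \tag{LDS}$$

Barakat, Lazarsfeld, Piliouras and Varvitsiotis [1] brought these games into online nonstochastic control. In their model, agent $i$ knows $(A,B_i)$ but not the other input matrices. They prove individual regret $\widetilde O(N^2\sqrt T)$ when only the state is observed, and $\widetilde O(N\sqrt T)$ when the aggregate input is observed as well.

Stability is an input to these results. The first assumes that each agent can stabilize the system alone and that the other agents' controls stay bounded. The second, like the common-interest analysis in [1], starts from gains $K_1,\dots,K_N$ that are jointly stabilizing.

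A single agent with a known model can compute a stabilizing gain offline. In a game, the computation generally involves every $B_j$, so no agent can carry it out. The agents have to coordinate through the plant while the plant diverges. This leads to the question of this paper:

> *How large must the state become before agents who know only their own input matrices can stabilize a shared system, and how does the answer depend on their number and their feedback?*

**Contributions.** The table gives the logarithm of the optimal peak $\sup_t\|x_t\|$ over systems with constant norm and stability parameters. A central controller that pools the agents' knowledge achieves $O(1)$ in every row.

| Feedback | Knowledge of $B_i$ | Population | Log of optimal peak |
|---|---|---|---|
| State only | Exact | $2\le N\le d^{1/3}$ | $\Theta(\sqrt{Nd})$ |
| State only | Exact | $d^{1/3}\le N\le d^{2/3}$ | $\widetilde\Theta(d^{2/3})$ |
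| State only | Exact | $N>d^{2/3}$ | $\Omega(d^{2/3})$ and $\widetilde O(\min\{N,d\})$ |
| State only | Error $d^{-\beta}$, $\beta\ge 2$ | $N\ge2$ | $\widetilde\Theta(\min\{d,N+d^{2/3}\})$ |
| Aggregate input | Exact | Any $N$ | $O(1)$ |

- **Stabilization without a baseline.** We construct a jointly stabilizing baseline from local models and state observations (Theorem 1).
- **Matching lower bounds.** We show that the exponents in the first two rows cannot be improved by any strategy (Theorem 3). An inverse polynomial model error makes the peak exponential in $N$, up to logarithms in the exponent, for all $N\le d$ (Theorem 4).
- **Separation of the feedback models.** With aggregate-input feedback the peak is constant (Theorem 2). The two models of [1] therefore differ by a factor $\exp(\Omega(\sqrt d))$ already for two agents.
- **Regret.** In common-interest games these costs appear as an unavoidable start-up term, after which $\sqrt T$ regret is attainable (Theorem 5).

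The gap in the third row remains open.

**Related Work.**

**Online nonstochastic control.** Agarwal et al. [2] obtain $\sqrt T$ regret for a known system. Chen and Hazan [3] show that a single controller facing an unknown system must pay $2^{\Omega(d)}$. Theirs is the closest earlier lower bound. It uses an unknown $A$, whereas in Theorem 3 the matrix $A$ is public and every column of $B$ is known to the agent who operates it. Ghai et al. [4] bound team regret when the dynamics are known and stable or stabilized, and the agents see each other's controls.

**Multi-agent control.** Kim, Lee and Shim [5] design stabilizing controllers from local models, and Yu, Ho and Wierman [6] stabilize unknown networked systems under adversarial disturbances. Both use a communication network. Langbort and Delvenne [7] study the limits of linear-quadratic design from partial model information. Chu, Gao and Zhang [8] study convergence of uncoupled learners in linear-quadratic games. Signaling through a plant goes back to Witsenhausen [9]; see [10] for recent work. Our question is a control analogue of the cost of uncoupled equilibrium procedures studied by Hart and Mansour [11].

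**Communication lower bounds.** Multi-round lower bounds for quadratic problems appear in [12] under a span assumption, and in [13] for matrix-vector queries. Dagan, Kur and Shamir [14] prove a quadratic communication bound for approximate null vectors. We use round elimination [15]. We also use the idea of Marsden et al. [16] that limited information about a random matrix rules out many robustly independent near-null vectors. A bound on transcript length does not suffice here, because the state trajectory can contain far more than $d^2$ bits.

**Unknown linear channels.** Our pilot scheme is based on training for noncoherent multi-antenna channels [17]. Comparing the output with one fixed density is the duality method used for those channels [18], and our inequality has the form of a maximal-leakage bound [19]. In [17, 18] the input is independent of the channel matrix. Here each agent chooses its input as an arbitrary function of its own matrix, with feedback.

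## 2 Problem Formulation: Uncoupled Stabilization

The state follows (LDS), with $x_t\in\mathbb R^d$, $B_i\in\mathbb R^{d\times k_i}$, $\|x_0\|\le1$ and $\|w_t\|\le1$. The input dimensions $k_i$ are arbitrary. Write $B=[B_1,\dots,B_N]$, and let $u_t$ be the stacked control. Unmarked norms are Euclidean or spectral.

### 2.1 Systems and feedback models

**Definition 1 (Strong stability, as in [1]).** A gain $K$ is $(\kappa,\gamma)$-strongly stable for $(A,B)$ if $\|K\|\le\kappa$ and $\|Q^{-1}(A-BK)Q\|\le1-\gamma$ for some $Q$ with $\|Q\|\|Q^{-1}\|\le\kappa$.

A system is *admissible* if $\|A\|,\|B\|\le\kappa$ and such a gain exists. The gain is not supplied to the agents.

**Information Setting 1 (State-only).** Agent $i$ chooses $u_t^i$ as a Borel function of $(A,B_i,x_0,\dots,x_t,\xi)$, where $\xi$ is a shared random seed. The function may depend on $i,t,N,d,\kappa,\gamma$. A collection of such functions is an *uncoupled strategy*.

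**Information Setting 2 (Aggregate-input).** After round $t$, agent $i$ also observes $\sum_{j\ne i}B_ju_t^j$.

We also consider Setting 1 with *tolerance* $\tau$. Agent $i$ is then given $\widehat B_i$ in place of $B_i$, with the promise that $\|\widehat B-B\|\le\tau$. The model of [1] is $\tau=0$.

### 2.2 Performance measure

The *optimal peak* is the infimum of all $\Lambda$ for which some strategy achieves $\Pr_\xi(\sup_t\|x_t\|\le\Lambda)\ge1/2$ for every admissible system, initial state and disturbance sequence, and every allowed $\widehat B$.

Throughout, $\kappa\ge1$ and $\gamma\in(0,1)$ are fixed and $d$ is sufficiently large. The positive constants $c,C$ may change from line to line and may depend on $\kappa,\gamma$, but not on $N$, $d$ or the horizon. A tilde hides logarithmic factors. Put

$$\Phi^-=\min\{\sqrt{Nd},\ d^{2/3}\},\qquad \Phi^+=\min\{\sqrt{Nd},\ (N+d^{2/3})\log d,\ d\}.$$

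## 3 Stabilization Guarantees

### 3.1 Information setting 1: State-only feedback

**Theorem 1 (Stabilization under state-only feedback).** There is an uncoupled strategy such that, on every admissible system and with probability at least $1-1/d$,

$$\sup_t\|x_t\|\le\exp(C\Phi^+)\quad\text{for all disturbance sequences.}$$

On this event, after $C\Phi^+$ rounds the agents play a fixed $(C,\gamma/4)$-strongly stable joint gain. With tolerance $\tau\le d^{-2}$, the same holds with $\Phi^+$ replaced by $\min\{(N+d^{2/3})\log d,\ d\}$.

**Proof overview.** It suffices to learn $G=BB^\top$ to constant accuracy, which takes about $d^2$ bits. In $H$ rounds the state may grow by $e^{\Theta(H)}$, so the agents can afford signals of that amplitude. Each coordinate of such a signal carries about $H$ bits.

An agent with $d/N$ inputs can set $d/N$ coordinates, so taking turns conveys $H^2d/N$ bits. Alternatively, the agents can reveal $H$ input directions and then use all of them at once, conveying $H^3$ bits. Equating these counts with $d^2$ gives $\sqrt{Nd}$ and $d^{2/3}$. The proof, which covers arbitrary ranks, is in Appendix B.

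### 3.2 Information setting 2: Aggregate-input feedback

**Theorem 2 (Constant peak under aggregate-input feedback).** In Setting 2 there is a strategy such that, on every admissible system and with probability at least $1-1/d$, we have $\sup_t\|x_t\|\le C$ for all disturbance sequences.

The proof (Appendix C) uses the fact that Setting 2 reports the aggregate exactly. Exactness matters, since the lower bounds below need only exponentially small disturbances.

### 3.3 Lower bounds

**Theorem 3 (Lower bound with exact local models).** There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $N\ge2$. For every uncoupled strategy there are an admissible system, an initial state and a fixed disturbance sequence such that, with probability at least $1-e^{-cd}$,

$$\max_{t\le d}\|x_t\|\ge\exp(c\,\Phi^-).$$

The matrix $A$ is a multiple of the identity, and the $d$ singular values of $B$ lie in $[1/8,3]$.

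**Theorem 4 (Lower bound with inexact local models).** Fix $\beta\ge2$, and let $\kappa\ge\kappa_0$ and $N\ge2$. With tolerance $\tau=d^{-\beta}$, the optimal peak in Setting 1 is at least

$$\exp\!\Big(c_\beta\max\Big\{d^{2/3},\ \frac{\min\{N,d\}}{\log d}\Big\}\Big)$$

for some $c_\beta>0$. The second term holds even if every agent has a single scalar input.

**Proof overview.** Take $A=aI$ and split the agents into two teams with random input subspaces. To keep the state small for $H$ rounds, they must find a unit vector within roughly $a^{-H}$ of both subspaces, after one coordinate is deleted.

We write $B$ as a coarse part plus a small Gaussian perturbation. The perturbation of one agent masks the signals of the others, even though that agent knows its own matrix. A determinant inequality then shows that the trajectory reveals little about the coarse part. While this remains true, each message improves the accuracy of the common vector by at most an absolute factor $J$. Taking $a=4J^2$ makes the plant diverge faster than the agents can correct it. See Appendices D and E.

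**Remark 1.** The constant $\kappa_0$ is large and has not been optimized. The construction does need some margin of instability. If $a$ is close enough to $1$ and $B$ is well conditioned, the static rule $u^i=-B_i^\top x/\kappa^2$ already stabilizes the system.

## 4 Regret in the Common Interest Setting

As in Section 4 of [1], suppose all agents incur the same state cost $c_t(x_t)$, and that $c_t$ is revealed after round $t$. Assume that $c_t$ is convex and differentiable, with $0\le c_t(x)\le\|x\|^2$ and $\|\nabla c_t(x)\|\le2\|x\|$. Define

$$\mathrm{Reg}_T=\sum_{t=1}^Tc_t(x_t)-\inf_K\sum_{t=1}^Tc_t(x_t^K),$$

where $K$ ranges over the $(\kappa,\gamma)$-strongly stable joint gains, and $x^K$ is the trajectory of $K$ under the same initial state and disturbances.

**Theorem 5 (Team regret without a baseline).** Consider Setting 1 with $\tau=0$.

1. For every horizon $T$, some uncoupled strategy guarantees, with probability at least $1-1/d$,
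$$\mathrm{Reg}_T\le e^{C\Phi^+}+\mathrm{poly}(N,d,\log T)\sqrt T.$$
2. If $\kappa\ge\kappa_0$, $N\ge2$ and $T\ge d$, then every uncoupled strategy has $\mathrm{Reg}_T\ge e^{c\Phi^-}$ with probability at least $1-e^{-cd}$ on some instance with $c_t(x)=\|x\|^2$.

In particular, no bound of the form $\mathrm{poly}(N,d,T)$ is possible, even for two agents with identical quadratic costs. The proof is in Appendix F.

## 5 Conclusion and Future Work

Under state-only feedback, obtaining a jointly stabilizing baseline has a superpolynomial cost, caused solely by the division of the model among the agents. We have found its exponent up to constants for $N\le d^{1/3}$, and up to a logarithm for $N\le d^{2/3}$. With inverse polynomial tolerance we have found it up to logarithms for all $N$.

We expect that exact knowledge of $B_i$ does not help when $N>d^{2/3}$, but we have not proved this. Two other directions are the dependence on the degree of instability, and the incentives of selfish agents to follow a start-up protocol.

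## A Preparatory Results for the Main Proofs

### A.1 Notation and standard facts

We write $P_S$ for the orthogonal projection onto $S$, $s_{\min}$ for the least singular value, and $\|\cdot\|_F,\|\cdot\|_*$ for the Frobenius and nuclear norms.

- **(F1)** [20] For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.
- **(F2)** (Warren's bound; see [21].) A family of $p\ge q$ real polynomials of degree at most $2$ in $q$ variables has at most $(16ep/q)^q$ sign patterns in $\{-,0,+\}^p$.
- **(F3)** [22] If $E_j$ are independent centered symmetric $d\times d$ matrices with $\|E_j\|\le R$ and $\|\sum\mathbb EE_j^2\|\le v$, then $\Pr(\|\sum E_j\|\ge t)\le2d\exp(-t^2/(2v+2Rt/3))$.
- **(F4)** (Normalization of the matrix $t$ distribution [23].)
$$\int_{\mathbb R^{d\times H}}\det(I+Y^\top Y)^{-(d+H)/2}\,dY=\pi^{dH/2}\prod_{j=1}^H\frac{\Gamma(j/2)}{\Gamma((d+j)/2)}.$$
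- **(F5)** At most $2^{2p+s}$ vectors in $\mathbb Z^p$ have $\ell_1$ norm at most $s$. Also, $\Pr(\chi_p^2\le\theta p)\le(e\theta)^{p/2}$.

### A.2 From an estimate of $G=BB^\top$ to a baseline

**Lemma 1.** Let $\varepsilon_0=\gamma^2/(8\kappa^4)$ and $\kappa\tau\le\varepsilon_0$. From $A$ and any $\widehat G$ with $\|\widehat G-G\|\le\varepsilon_0$, the agents can determine a matrix $M$ such that the controls $u^i=-\widehat B_i^\top Mx$ form a $(C,\gamma/4)$-strongly stable gain. Under this gain,

$$\|x_{t+s}\|\le\kappa(1-\gamma/4)^s\|x_t\|+4\kappa/\gamma .$$

*Proof.* Let $K,Q_*$ witness admissibility. Set $\sqrt\lambda=\gamma/(2\kappa^2)$ and $M_*=(G+\lambda I)^{-1}BK$. Since $\|(G+\lambda I)^{-1}B\|\le1/(2\sqrt\lambda)$,

$$\|M_*\|\le\kappa^3/\gamma,\qquad\|BK-GM_*\|=\lambda\|M_*\|\le\gamma/(4\kappa).$$

Hence $\|Q_*^{-1}(A-GM_*)Q_*\|\le1-3\gamma/4$.

Consider pairs $(M,Q)$ with $\|M\|\le\kappa^3/\gamma$ and $\|Q\|\|Q^{-1}\|\le\kappa$. For any such pair, changing $G$ by $\varepsilon_0$ changes $\|Q^{-1}(A-GM)Q\|$ by at most $\gamma/8$. So a fixed countable dense list of these pairs contains one with $\|Q^{-1}(A-\widehat GM)Q\|\le1-\gamma/2$. All agents take the first such pair.

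The closed loop is $A-B\widehat B^\top M$, and $\|B\widehat B^\top-\widehat G\|\le2\varepsilon_0$. Its conjugate by $Q$ therefore has norm at most $1-\gamma/4$. Summing a geometric series gives the state bound. ∎

### A.3 Subspaces are rarely aligned with a random matrix

Let $n=\lceil2d/3\rceil$ and $m=\lfloor d/32\rfloor$. A bar over a matrix with $d$ rows deletes its last row. For $X\in\mathbb R^{d\times n}$ put $V=\operatorname{range}\bar X\subset\mathbb R^{d-1}$.

Subspaces $S_1,\dots,S_m$ of $\mathbb R^{d-1}$ are *$\zeta$-aligned with $X$* if there are linearly independent $s_j\in S_j$ whose span has an orthonormal basis $Q$ with $\|P_{V^\perp}Q\|_F\le\zeta\sqrt m$.

**Lemma 2.** There is an absolute constant $\zeta\in(0,1/28)$ with the following property. Fix subspaces $S_1,\dots,S_m$ of dimension at most $m$. Let $X$ have at most $m/2$ fixed columns, and independent $\mathcal N(0,1/d)$ entries elsewhere. Then the subspaces are $\zeta$-aligned with $X$ with probability at most $e^{-3d^2}$.

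*Proof.* Take $1/\zeta$ to be an integer. The constants $C$ below do not depend on $\zeta$.

*A net.* Let $\mathcal Q$ be the set of all orthonormal bases of spans of independent vectors $s_j\in S_j$. Each $Q\in\mathcal Q$ equals $[s_1,\dots,s_m]R$ for an $m\times m$ matrix $R$. Its entries are thus values of fixed quadratic polynomials in $2m^2$ variables.

Partition $\mathcal Q$ by rounding the entries of $\sqrt d\,Q$ down to multiples of $\zeta$. These entries have $\ell_1$ norm at most $dm$, so by (F5) their integer parts take at most $2^{4dm}$ values. Given the integer parts, the cell is determined by the signs of at most $dm/\zeta$ quadratic polynomials. By (F2), the number of cells is at most

$$2^{4dm}\big(8ed/(\zeta m)\big)^{2m^2}\le e^{Cd^2}\zeta^{-2m^2}.$$

Each cell has Frobenius diameter at most $\zeta\sqrt m$. Choose a representative in $\mathcal Q$ from each cell. Alignment implies $\|P_{V^\perp}Q\|_F\le2\zeta\sqrt m$ for some representative.

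*One representative.* Let $V_0$ be the span of the fixed columns of $\bar X$. Then $V^\perp$ is a uniformly random subspace of $V_0^\perp$, of some dimension $q\ge d-1-n\ge d/4$. Realize it as the row space of a standard Gaussian matrix $\Xi$ with $q$ rows in $V_0^\perp$. The norm $\|\Xi\|$ is independent of the row space, and is at most $3\sqrt d$ with probability at least $1/2$.

Let $Q'$ consist of $\lceil m/2\rceil$ orthonormal vectors in $\operatorname{range}Q\cap V_0^\perp$. Then $\|\Xi Q'\|_F\le\|\Xi\|\,\|P_{V^\perp}Q\|_F$. The square of the left side is $\chi_p^2$ with $p\ge dm/8$. By (F5),

$$\Pr\big(\|P_{V^\perp}Q\|_F\le2\zeta\sqrt m\big)\le2\Pr(\chi_p^2\le36\zeta^2dm)\le2(28\zeta)^{dm/8}.$$

Since $2m^2\le dm/16$, the union bound is at most $e^{Cd^2}\zeta^{dm/16}$. This is below $e^{-3d^2}$ for a small enough $\zeta$. ∎

### A.4 Determinant inequalities

For $Y\in\mathbb R^{d\times H}$ define $\Delta(Y)=\det(I+Y^\top Y/d)^{1/2}$. The next lemma lets the input $F$ depend on the matrix $B$ in any way.

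**Lemma 3.** Let $\alpha=d-k-H\ge d/4$ and $0<\sigma\le1$. Let $B=X+\sigma Z$ have $d$ rows and at most $k$ columns, where $X$ is fixed and $Z$ has independent $\mathcal N(0,1/d)$ entries. Then for every $Y\in\mathbb R^{d\times H}$,

$$\mathbb E\Big[\mathbf 1_{\{\|B\|\le3\}}\sup_F\Delta(Y-BF)^{-\alpha}\Big]\le(C/\sigma)^{dH}\Delta(Y)^{-\alpha}.$$

*Proof.* Write $Y/\sqrt d=QD$, where $Q$ has $H$ orthonormal columns. Let $P$ project onto $(\operatorname{range}B)^\perp$ and set $M=Q^\top PQ$. Almost surely $0\prec M\preceq I$. For every $F$ we have $(Y-BF)^\top(Y-BF)\succeq Y^\top PY$, so

$$\Delta(Y-BF)^2\ge\det(I+D^\top MD)=\det M\,\det(M^{-1}+DD^\top)\ge\det M\;\Delta(Y)^2 .$$

It remains to bound $\mathbb E[\mathbf 1_{\{\|B\|\le3\}}(\det M)^{-\alpha/2}]$.

Let $B'=(I-QQ^\top)B$. Computing the Gram determinant of $[B,Q]$ in both orders gives

$$\det M=\det(B'^\top B')/\det(B^\top B).$$

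Condition on $Q^\top B$, which is independent of $B'$. Multiply $B$ on the right by an orthogonal matrix, chosen so that $Q^\top B$ vanishes outside its last $H$ columns. (If $B$ has at most $H$ columns, do nothing.) This preserves both determinants. The matrix $B'$ remains a fixed matrix plus independent $\mathcal N(0,\sigma^2/d)$ noise in a space of dimension $d-H$.

Let $\rho_j$ and $\rho_j'$ be the Gram–Schmidt lengths of the columns of $B$ and $B'$. Then $(\det M)^{-1/2}=\prod_j\rho_j/\rho_j'$. The two matrices agree before their last $H$ columns, so at most $H$ factors differ from one. On $\{\|B\|\le3\}$ we have $\rho_j\le3$.

Given the earlier columns, $\rho_j'$ is the norm of a shifted isotropic Gaussian in dimension at least $d-H-k+1=\alpha+1$. Removing the shift and lowering the dimension make this norm stochastically smaller. Therefore

$$\mathbb E\big[(\rho_j')^{-\alpha}\mid\text{earlier columns}\big]\le\Big(\frac d{2\sigma^2}\Big)^{\alpha/2}\frac{\Gamma(1/2)}{\Gamma((\alpha+1)/2)}\le(C/\sigma)^d$$

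by Stirling's formula. Apply this to each of the at most $H$ remaining factors. ∎

**Lemma 4.** Let $R\ge1$ and $0\le\alpha\le d$. The integral of $\Delta^{-\alpha}$ over the $d\times H$ matrices whose columns have norm at most $R$ is at most $C^{dH}(2R)^{H(d-\alpha+H)}$.

*Proof.* On this set Hadamard's inequality gives $\Delta\le(2R)^H$. Hence $\Delta^{-\alpha}\le(2R)^{H(d-\alpha+H)}\Delta^{-(d+H)}$. By log-convexity of $\Gamma$, each ratio in (F4) is at most $\Gamma(1/2)/\Gamma((d+1)/2)$. Rescaling by $\sqrt d$ and using Stirling's formula gives $\int\Delta^{-(d+H)}\le C^{dH}$. ∎

## B Proof of Theorem 1

Every agent can compute $y_t=x_{t+1}-Ax_t=Bu_t+w_t$. Suppose a scheme produces a common estimate $\widehat G$ with error at most $\varepsilon_0$, using $O(\Phi)$ rounds and controls of norm $e^{O(\Phi)}$. The state is then at most $e^{O(\Phi)}$ during the scheme, and Lemma 1 applies afterwards. We give three such schemes, and the agents use the one with the smallest exponent. The events on which they succeed do not depend on the disturbances.

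### B.1 Probing: exponent $d$

Given a common unit vector $v$, each agent plays $u^i=d^2\widehat B_i^\top v$. Then $y/d^2$ is within $d^{-2}$ of $B\widehat B^\top v$. Running through an orthonormal basis of a subspace $S$ gives $GP_S$ with error at most $\kappa\tau+d^{-3/2}=o(1)$, in $\dim S$ rounds. Taking $S=\mathbb R^d$ proves the bound with exponent $d$.

For the other two schemes we may assume $N\le d$. Use the singular value decomposition to write $\widehat B_i\widehat B_i^\top=\sum gg^\top$ with orthogonal vectors $g$, and discard those with $\|g\|<1/d$. Call the rest the *vectors of agent $i$*. Let $D$ be the matrix of all agents' vectors. Then

$$\|DD^\top-G\|\le N/d^2+(2\kappa+1)\tau=o(1).$$

### B.2 Taking turns: exponent $\sqrt{Nd}$ when $\tau=0$

**Step 1. Rounding.** Let $\delta=\varepsilon_0/(20\kappa^2)$. For each vector $g$, let $h_g$ be the largest power of two not exceeding $\delta\|g\|/\sqrt d$. Round each entry of $g$ to an adjacent multiple of $h_g$, independently and without bias. The result is $h_g$ times an integer vector of $\ell_1$ norm $O(d)$. By (F5) it is described by $O(d)$ bits.

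Let $E$ be the matrix of rounding errors. For a unit vector $v$, Hoeffding's lemma shows that the coordinates of $E^\top v$ are independent and subgaussian with variance proxies $h_g^2/4$. With $\lambda=d/(\delta\kappa)^2$,

$$\mathbb Ee^{\lambda\|E^\top v\|^2}\le\prod_g\Big(1-\frac{\|g\|^2}{2\kappa^2}\Big)^{-1/2}\le e^{\operatorname{tr}G/(2\kappa^2)}\le e^{d/2}.$$

Thus $\Pr(\|E^\top v\|>2\delta\kappa)\le e^{-7d/2}$. A union bound over a $1/2$-net of size $5^d$ gives $\|E\|\le4\delta\kappa$ with probability at least $1-e^{-d}$. In that case $\widehat G=(D+E)(D+E)^\top$ is within $\varepsilon_0$ of $G$.

**Step 2. Transmission.** Let $L=\lceil\sqrt{Nd}\,\rceil$. The agents speak in turn while the others play zero.

An agent with $r$ vectors chooses a set $I$ of $r$ coordinates that maximizes the absolute value of their $r\times r$ minor. By Cramer's rule, any $z\in\mathbb R^I$ extends to a vector in their span with all entries at most $\|z\|_1$ in absolute value. The agent can produce any vector $y$ of this span with a control of norm at most $d\|y\|$.

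The agent first announces $I$ in $\lceil d/L\rceil$ rounds, sending an integer $0\le j<2^L$ as a vector of length $3j$. An agent with no vectors stays silent, which announces $I=\emptyset$. It then sends $r$ such integers per round, by setting the coordinates in $I$ to three times their values. Since $\|w_t\|\le1$, everything is decoded correctly.

The $r$ rounded vectors therefore take $O(d/L)$ rounds. All turns together take $O(Nd/L)=O(\sqrt{Nd})$ rounds, with controls of norm $\mathrm{poly}(d)\,2^L$.

### B.3 Speaking simultaneously: exponent $(N+d^{2/3})\log d$

**Step 1. Sampling.** Let $\lambda=c/\log d$. Keep each vector $g$ independently with probability $q_g=\min\{1,\|g\|^2/\lambda\}$, and rescale it to $z=g/\sqrt{q_g}$.

Apply (F3) with $R=\lambda$ and $v=\lambda(\kappa+1)^2$, and apply a Chernoff bound to the number of kept vectors. For small $c$, with probability at least $1-1/d$, at most $Cd\log d$ vectors are kept and

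$$\Big\|\sum zz^\top-DD^\top\Big\|\le\varepsilon_0/2.$$

Each kept vector satisfies $\|z\|\le\kappa+1$. Since $q_g\ge d^{-2}$, it equals $\widehat B_iu$ for a control $u$ of its owner with $\|u\|\le d$.

**Step 2. Pilots.** Set

$$h=\lceil d^{1/3}\log d\rceil,\quad L=\lceil d^{2/3}\log d\rceil,\quad p_0=N+\lceil Cd^{2/3}\rceil,\quad\mu=d^{-2p_0},\quad\Lambda=5d\,2^L/\mu.$$

The agents maintain a common subspace $S$, initially $\{0\}$, and take turns. In its turn, an agent repeats the following while it has an unassigned kept vector $z=\widehat B_iu$ with $\operatorname{dist}(z,S)>3/d$:

- It plays $\Lambda u$. Everyone records the *pilot* $b=y/\Lambda$ and adds it to $S$.
- It assigns $h$ of its unassigned kept vectors to this pilot, or all of them if fewer remain.

It ends its turn with one silent round.

We have $\|b-z\|\le\tau d+1/\Lambda\le2/d$. So each pilot is at distance more than $1/d$ from the span of the earlier ones. In particular, pilots are distinguishable from silent rounds.

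Every pilot except the last one of each agent receives $h$ vectors. Hence there are $p\le\min\{p_0,d\}$ pilots. Their matrix $\Psi$ satisfies $\det(\Psi^\top\Psi)^{1/2}\ge d^{-p}$ and $\|\Psi\|\le d$, so $s_{\min}(\Psi)\ge\mu$.

**Step 3. Data.** To send integers $0\le j_1,\dots,j_p<2^L$ in one round, the owner of pilot $l$ adds $5j_l/\mu$ times that pilot's vector $u$ to its control. Then

$$\|y-(5/\mu)\Psi j\|\le1+5p\,2^L/(\mu\Lambda)\le2.$$

Distinct integer vectors $j$ give points $(5/\mu)\Psi j$ at distance at least $5$, so everyone decodes $j$.

Each pilot carries its assigned vectors, padded with zero vectors and rounded entrywise to precision $d^{-3}$. This takes $O(hd\log d/L)=O(d^{2/3}\log d)$ rounds.

**Step 4. The estimate.** Rounding changes $\sum zz^\top$ by $o(1)$. The unassigned vectors lie within $3/d$ of $S$, so they contribute $O(\log d/d)$ to $P_{S^\perp}(\sum zz^\top)P_{S^\perp}$. The agents thus know $P_{S^\perp}GP_{S^\perp}$ up to $\varepsilon_0/2+o(1)$.

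They learn $GP_S$ up to $o(1)$ by probing for $p$ rounds. The identity

$$G=GP_S+(GP_S)^\top P_{S^\perp}+P_{S^\perp}GP_{S^\perp}$$

now gives $\widehat G$. Both $\log\Lambda$ and the total number of rounds are $O((N+d^{2/3})\log d)$. ∎

## C Proof of Theorem 2

Agent $i$ rounds the entries of $B_iB_i^\top$ to precision $\varepsilon_0/(Nd)$. It encodes the result as an integer $0\le j_i<2^L$, for a common length $L$, with the zero matrix encoded as $0$.

Let $g$ be a shared standard Gaussian vector. An agent with $B_i=0$ plays zero. Every other agent picks a unit vector $v_i\in\operatorname{range}B_i$, independently of $g$, and plays so that

$$B_iu_0^i=\frac{2^{-iL}j_i}{N^2d\,\langle g,v_i\rangle}\,v_i .$$

After this round everyone knows $N^2d\,\langle g,Bu_0\rangle=\sum_i2^{-iL}j_i$. This determines every $j_i$, and hence $G$ up to $\varepsilon_0$.

With probability at least $1-1/d$, we have $|\langle g,v_i\rangle|\ge1/(Nd)$ for all $i$. Then $\|Bu_0\|\le1$ and $\|x_1\|\le\kappa+2$. Lemma 1 completes the proof. ∎

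## D Proof of Theorem 3

**Outline of the proof.** After defining a random instance, we prove three propositions.

1. Proposition 1 shows that a small peak yields a unit vector very close to two random subspaces.
2. Proposition 2 shows that this is unlikely when the trajectory satisfies a leakage inequality.
3. Proposition 3 proves the leakage inequality.

### D.1 The random instance

Take $n,m,\zeta$ from Section A.3 and define the absolute constants

$$J=1+8/\zeta^2,\qquad a=4J^2,\qquad\sigma_0=\zeta/32,\qquad\kappa_0=8a.$$

The construction has two parameters: $\sigma\in(0,\sigma_0]$, and an integer $H$ with $d^{1/3}\le H\le d/100$. Note that $H\le m/2$.

Let $A=aI$, and let $x_0=e_d$ be the last coordinate vector. Form two disjoint teams of agents. The members of team $l\in\{1,2\}$ divide among themselves the columns of

$$B^l=X^l+\sigma Z^l\in\mathbb R^{d\times n},$$

where all entries of $X^l,Z^l$ are independent $\mathcal N(0,1/d)$. Any remaining agents have zero input matrices and are ignored, so $B=[B^1,B^2]$.

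For $t<H$ let $w_t=\eta(W_t^1+W_t^2)$, where $\eta=a^{-H}/(2\sqrt d)$ and the $W_t^l$ are independent and uniform on $[-1,1]^d$. Later disturbances are zero. Thus $\|w_t\|\le a^{-H}$.

Define the events

$$\mathcal G^l=\{\|X^l\|\le2,\ \|Z^l\|\le2,\ s_{\min}(\bar X^l)\ge1/7\},\qquad\mathcal G=\mathcal G^1\cap\mathcal G^2\cap\{s_{\min}([X^1,X^2])\ge1/7\}.$$

By (F1), $\Pr(\mathcal G)\ge1-e^{-cd}$. On $\mathcal G^l$ we have $\|B^l\|\le3$ and $s_{\min}(\bar B^l)\ge1/8$. On $\mathcal G$ the singular values of $B$ lie in $[1/8,3]$. The gain $K=aB^\top(BB^\top)^{-1}$ then satisfies $\|K\|\le8a$ and $A-BK=0$, so the system is admissible.

**The clipped run.** Fix the seed $\xi$, so that the strategy is deterministic, and extend it by zero to inputs where it is undefined. Alongside the true run, consider a *clipped run*. In it, each agent computes the control $\tilde u_t^i$ proposed by the strategy, plays it if $\|\tilde u_t^i\|\le a^H$, and plays zero otherwise.

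From now on the superscript $l$ stacks the agents of team $l$. In the clipped run define the *messages*

$$Y_t^l=B^lu_t^l/\eta+W_t^l,\qquad\text{so that}\qquad x_{t+1}=ax_t+\eta(Y_t^1+Y_t^2).$$

On $\mathcal G^l$ we have $\|Y_t^l\|\le R:=7d\,a^{2H}$.

Order the messages as $Y_0^1,Y_0^2,Y_1^1,\dots$. Let $\Pi_r$ consist of the first $r$ messages, and let $\Pi=\Pi_{2H}$. A message of team $l$ is a function of the earlier messages and of $\omega^l=(X^l,Z^l,W^l)$. By induction on $r$,

$$\omega^1\text{ and }\omega^2\text{ are conditionally independent given }\Pi_r. \tag{1}$$

**The leakage inequality.** We will show that, for $l=1,2$ and every Borel function $\psi\ge0$,

$$\mathbb E\big[\mathbf 1_{\mathcal G^l}\,\psi(X^l,\Pi)\big]\le e^{d^2}\sup_{\pi,\ |I|\le H,\ X_I}\mathbb E\big[\psi(X^l,\pi)\mid X_I^l=X_I\big]. \tag{L}$$

The supremum is over fixed transcripts $\pi$, sets $I$ of columns, and fixed values of those columns. Sections D.2 and D.3 apply whether the agents are given their columns of $B^l$ or their columns of $X^l$.

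### D.2 A small peak yields a common vector

Let $U^l=\operatorname{range}\bar B^l$ and $\varepsilon=60a(2/a)^H$. Let $\mathcal E$ be the event that $\mathcal G$ holds and the true run satisfies $\max_{t\le H}\|x_t\|\le2^H$.

**Proposition 1.** On $\mathcal E$ one can measurably define a unit vector $v\in U^1$ with $\operatorname{dist}(v,U^2)\le\varepsilon$. It lies in $\operatorname{span}\{\bar B^1\tilde u_t^1:t<H\}$, which is a function of $(\omega^1,\Pi)$.

*Proof.* We first find a unit vector $z$ in the span of the joint proposals $\tilde u_t$ with $\|\bar Bz\|\le\varepsilon/20$.

Suppose some proposal is clipped, and let $t<H$ be the first such round. The two runs agree up to $x_t$, so $\tilde u_t$ is the true control. Therefore $\|B\tilde u_t\|\le2^H+a2^H+1\le3a2^H$, while $\|\tilde u_t\|>a^H$. Take $z=\tilde u_t/\|\tilde u_t\|$.

Otherwise the runs coincide. Let $z'=\sum_{t<H}a^{-t-1}u_t$. Unrolling the dynamics gives

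$$a^{-H}x_H=e_d+Bz'+\sum_{t<H}a^{-t-1}w_t .$$

Hence $\|e_d+Bz'\|\le2(2/a)^H\le1/2$. It follows that $\|z'\|\ge1/6$ and $\|\bar Bz'\|\le2(2/a)^H$. Take $z=z'/\|z'\|$.

Now write $z=(z^1,z^2)$. At least one of the vectors $\bar B^lz^l$ has norm at least $1/(8\sqrt2)$, and their sum has norm at most $\varepsilon/20$. Thus $\|\bar B^1z^1\|\ge1/20$, and $v=\bar B^1z^1/\|\bar B^1z^1\|$ has the stated properties. ∎

### D.3 Round elimination

**Proposition 2.** If (L) holds, then $\Pr(\mathcal E)\le e^{-cd}$.

Say that team $l$ *locates $v$ after $r$ messages with error $(\rho,\delta)$* if there is a subspace $S$ of dimension at most $m$, determined by $(\omega^l,\Pi_r)$, such that

$$\Pr\big(\mathcal E\text{ holds and }\operatorname{dist}(v,S)>\rho\big)\le\delta .$$

The main step is that this knowledge passes from one team to the other without any further message.

**Lemma 5.** Assume (L) and let $\rho\ge\varepsilon$. If one team locates $v$ after $r$ messages with error $(\rho,\delta)$, then the other team locates $v$ after $r$ messages with error $(J\rho,\ \delta+2e^{-d})$.

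*Proof.* The argument uses only that $v$ is within $\varepsilon$ of both $U^1$ and $U^2$. So we may assume that team 1 has the subspace $S$.

Set $s=P_Sv$ on $\mathcal E\cap\{\operatorname{dist}(v,S)\le\rho\}$, and $s=0$ elsewhere. In all cases $s\in S$ and $\operatorname{dist}(s,U^2)\le2\rho$. Let $\nu$ be the conditional law of $(S,s)$ given $(\omega^2,\Pi_r)$, and put $\rho'=(J-1)\rho$.

**Step 1. The subspace of team 2.** Fix a countable dense list of $m$-dimensional subspaces. Team 2 takes the first $S'$ in the list with

$$\nu\big(\operatorname{dist}(s,S')>\rho'\big)\le e^{-d}.$$

Let $\mathcal D$ be the event that there is none, in which case team 2 takes $\{0\}$. By the triangle inequality, team 2 has error $(J\rho,\ \delta+e^{-d}+\Pr(\mathcal D))$. It remains to prove $\Pr(\mathcal D)\le e^{-d}$.

Outside $\mathcal G^2$ we have $s=0$, so $\mathcal D\subset\mathcal G^2$ almost surely. On $\mathcal D$, density of the list and the reverse Fatou lemma give

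$$\nu\big(\operatorname{dist}(s,S')\ge\rho'\big)\ge e^{-d}\quad\text{for every subspace }S'\text{ of dimension at most }m. \tag{2}$$

**Step 2. Well-separated samples.** Work on $\mathcal D$, and draw $p=\lceil e^{2d}\rceil$ independent pairs $(S_j,s_j)$ from $\nu$. Consider the event that, for every choice of $m-1$ samples, some other sample is at distance at least $\rho'$ from their span. By (2), it fails with probability at most $p^m(1-e^{-d})^{p-m}\le1/2$.

On this event the samples span at least $m$ dimensions. Choose $m$ of them that span a parallelepiped of maximal volume, and let $D$ be their matrix. Each column of $D$ is at distance at least $\rho'$ from the span of the others, since otherwise an exchange would increase the volume. The diagonal entries of $(D^\top D)^{-1}$ are the inverse squares of these distances. Hence

$$\|(D^\top D)^{-1/2}\|_F\le\sqrt m/\rho'.$$

**Step 3. The samples are aligned.** Let $U=U^2$ and $Q=D(D^\top D)^{-1/2}$. The singular values of $P_{U^\perp}Q$ are at most one, so

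$$\|P_{U^\perp}Q\|_F^2\le\|P_{U^\perp}Q\|_*\le\|P_{U^\perp}D\|_F\,\|(D^\top D)^{-1/2}\|_F\le\frac{2m}{J-1}=\frac{\zeta^2m}4 .$$

On $\mathcal G^2$, a unit vector of $U$ has the form $\bar B^2z$ with $\|z\|\le8$. It is therefore within $16\sigma\le\zeta/2$ of $V=\operatorname{range}\bar X^2$. Consequently

$$\|P_{V^\perp}Q\|_F\le\|P_{V^\perp}P_UQ\|_F+\|P_{U^\perp}Q\|_F\le\zeta\sqrt m .$$

So on $\mathcal D$, with probability at least $1/2$, some $m$ of the subspaces $S_j$ are $\zeta$-aligned with $X^2$.

**Step 4. Applying the leakage inequality.** By (1), the law of $S$ under $\nu$ depends only on $\Pi_r$. For a transcript $\pi$, draw $p$ independent subspaces from the corresponding law. Let $\psi(X,\pi)$ be the probability that some $m$ of them are $\zeta$-aligned with $X$.

Step 3 gives $\mathbf 1_{\mathcal D}\le2\cdot\mathbf 1_{\mathcal G^2}\psi(X^2,\Pi)$ almost surely. By Lemma 2, the supremum in (L) is at most $p^me^{-3d^2}$. Since $p^m\le e^{d^2/8}$,

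$$\Pr(\mathcal D)\le2e^{d^2}p^me^{-3d^2}\le e^{-d}.\qquad∎$$

*Proof of Proposition 2.* By Proposition 1, team 1 locates $v$ after $2H$ messages with error $(\varepsilon,0)$. By Lemma 5, both teams do so with error $(J\varepsilon,2e^{-d})$.

Suppose both teams locate $v$ after $r$ messages with error $(\rho,\delta)$. The sender of message $r$ can compute that message itself, so it has the same error after $r-1$ messages. By Lemma 5, both teams then have error $(J\rho,\delta+2e^{-d})$ after $r-1$ messages.

Iterating, team 1 locates $v$ with no messages and with error

$$\rho=J^{2H+1}\varepsilon=60aJ\,2^{-H}\le1/100,\qquad\delta=(4H+2)e^{-d}.$$

Its subspace $S$ is now independent of $U^2$. The space $(U^2)^\perp$ is distributed as the row space of a standard Gaussian matrix $\Xi$ with between $d/4$ and $d/3$ rows. By (F1), with probability $1-e^{-cd}$ we have $\|\Xi\|\le2\sqrt d$ and $\|\Xi s\|\ge\sqrt d\,\|s\|/5$ for all $s\in S$. In that case $\operatorname{dist}(s,U^2)\ge\|s\|/10$ for all $s\in S$.

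On the other hand, if $\mathcal E$ holds and $\operatorname{dist}(v,S)\le\rho$, then $P_Sv$ has norm at least $0.99$ and is within $0.02$ of $U^2$. These two conclusions are incompatible. Hence $\Pr(\mathcal E)\le\delta+e^{-cd}$. ∎

### D.4 The leakage inequality

**Proposition 3.** Let $\sigma=\sigma_0$. Suppose each team has $N'\le d^{1/3}$ agents, each of whom owns at most $k=\lceil n/N'\rceil$ columns of $B^l$ and knows them exactly. There is an absolute constant $c_1>0$ such that (L) holds for $H=\lfloor c_1\sqrt{N'd}\rfloor$.

*Proof.* Fix a team $l$ and condition on the other team's $\omega$. Drop the superscript $l$, and let $Y\in\mathbb R^{d\times H}$ be the matrix of this team's messages. The transcript is now a function $\pi(Y)$.

The controls of agent $i$, divided by $\eta$, form a matrix $F_i(B_i,Y)$ whose column $t$ depends only on $B_i$ and on $Y_0,\dots,Y_{t-1}$. Let $\varphi$ be the uniform density on $[-1,1]^{d\times H}$. By the chain rule, the density of $Y$ given $(X,Z)$ is $\varphi\big(Y-\sum_iB_iF_i(B_i,Y)\big)$. Define

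$$f(Y\mid X)=\mathbb E_Z\Big[\mathbf 1_{\mathcal G^l}\,\varphi\Big(Y-\sum_iB_iF_i(B_i,Y)\Big)\Big].$$

Under our conditioning, the left side of (L) equals

$$\int\mathbb E_X\big[f(Y\mid X)\,\psi(X,\pi(Y))\big]\,dY. \tag{3}$$

Also, $f$ vanishes unless every column of $Y$ has norm at most $R$.

Let $\alpha=d-k-H$, which is at least $d/4$. On the cube, Hadamard's inequality gives $\Delta\le2^{H/2}$, so $\varphi\le\Delta^{-\alpha}$ everywhere. Thus

$$f(Y\mid X)\le\mathbb E_Z\Big[\prod_i\mathbf 1_{\{\|B_i\|\le3\}}\;\Delta\Big(Y-\sum_iB_iF_i(B_i,Y)\Big)^{-\alpha}\Big].$$

For fixed $X$ and $Y$, the terms $B_iF_i(B_i,Y)$ are independent. Condition on all agents but the last, and apply Lemma 3 to the fixed matrix $Y-\sum_{i<N'}B_iF_i$. This removes the last agent at the cost of a factor $C^{dH}$. Removing all agents in turn gives

$$f(Y\mid X)\le C^{N'dH}\Delta(Y)^{-\alpha}.$$

The right side does not depend on $X$. Insert it in (3) and apply Lemma 4, using $\log(2R)\le CH$. We find that (3) is at most

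$$\exp\big(C(N'dH+kH^2+H^3)\big)\,\sup_\pi\mathbb E\,\psi(X,\pi).$$

Since $k\le d/N'$ and $N'\le d^{1/3}$, the three terms in the exponent are at most $c_1d^2$, $c_1^2d^2$ and $c_1^3d^2$. For small $c_1$ this proves (L), with $I=\emptyset$. ∎

### D.5 End of the proof

Take $N'=\min\{\lfloor N/2\rfloor,\lfloor d^{1/3}\rfloor\}$, so that $H\ge c\Phi^-$. By Propositions 2 and 3, $\Pr(\mathcal E)\le e^{-cd}$ for every seed.

Average over the seed and use $\Pr(\mathcal G)\ge1/2$. Some fixed realization of the matrices and disturbances in $\mathcal G$ then satisfies

$$\Pr_\xi\Big(\max_{t\le H}\|x_t\|\le2^H\Big)\le2e^{-cd}.\qquad∎$$

## E Proof of Theorem 4

Use the instance of Section D.1 with $\sigma=\tau/3$, and give the agents $\widehat B=[X^1,X^2]$. On $\mathcal G$ we have $\|\widehat B-B\|\le\tau$. By Proposition 2 and the averaging in Section D.5, it suffices to prove (L) for suitable values of $H$.

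**Step 1. A density bound.** Use the conditioning and notation of Section D.4. The stacked matrix $F=F(X,Y)$ no longer depends on $Z$. Put $\Sigma=I+F^\top F/d$.

The function $\varphi$ is at most $C^{dH}$ times the standard Gaussian density. For fixed $X$ and $Y$, averaging that density over $Z$ gives a Gaussian density with independent rows of covariance $I+\sigma^2F^\top F/d\succeq\sigma^2\Sigma$. Hence

$$f(Y\mid X)\le(C/\sigma)^{dH}(\det\Sigma)^{-d/2}. \tag{4}$$

If $f(Y\mid X)>0$, then $Y=BF+W$ for some $B$ with $\|B\|\le3$ and some $W$ in the cube. Since $\|F\Sigma^{-1/2}\|_F\le\sqrt{dH}$, this gives

$$\operatorname{tr}(Y\Sigma^{-1}Y^\top)\le16\,dH. \tag{5}$$

**Step 2. Two agents.** Let each team consist of one agent. By (5) and the inequality of arithmetic and geometric means,

$$\Delta(Y)^2/\det\Sigma=\det\big(\Sigma^{-1}(I+Y^\top Y/d)\big)\le17^H .$$

So $f(Y\mid X)\le(C/\sigma)^{dH}\Delta(Y)^{-d}$. By Lemma 4, the integral of this bound over the matrices with columns of norm at most $R$ is at most $\exp(dH\log(C/\sigma)+CH^3)$. Thus (L) holds for $H=\lfloor c\,d^{2/3}\rfloor$.

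**Step 3. Scalar inputs.** Now let each team have $n$ agents with one column each. Row $i$ of $F$ then depends only on $Y$ and on column $i$ of $X$.

For a set $I$ of at most $H$ agents, let $F_I$ consist of their rows. Define $\Sigma_I=I_H+F_I^\top F_I/d$ and

$$g_I(Y\mid X_I)=(2\pi)^{-dH/2}\det(d^2\Sigma_I)^{-d/2}\exp\Big(-\tfrac12\operatorname{tr}\big(Y(d^2\Sigma_I)^{-1}Y^\top\big)\Big).$$

Although $\Sigma_I$ depends on $Y$, this is a probability density in $Y$. To see this, let $\Xi\in\mathbb R^{d\times|I|}$ and $\xi_0,\dots,\xi_{H-1}\in\mathbb R^d$ be independent standard Gaussians. Generate $Y_t=d\,\xi_t+\sqrt d\,\Xi F_{I,t}$ sequentially, which is possible because column $t$ of $F_I$ depends only on $X_I$ and earlier messages. Writing the density given $\Xi$ by the chain rule and averaging over $\Xi$ yields $g_I$.

Fix $X,Y$ with $f(Y\mid X)>0$. Stack $I_H$ on top of $F/\sqrt d$. This matrix has at most $d$ rows, and its Gram matrix is $\Sigma$. Choose $H$ of its rows with maximal absolute determinant, and let $I$ index the chosen rows that come from $F$. By Cramer's rule, every row is a combination of the chosen ones with coefficients in $[-1,1]$. Therefore

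$$\Sigma_I\preceq\Sigma\preceq d^2\Sigma_I .$$

Together with (5), this gives $g_I\ge(Cd)^{-dH}(\det\Sigma)^{-d/2}$. By (4),

$$f(Y\mid X)\le(Cd/\sigma)^{dH}\sum_{|I|\le H}g_I(Y\mid X_I).$$

Insert this in (3). In the term indexed by $I$, first integrate over the columns outside $I$, and then use $\int g_I\,dY=1$. We obtain (L) with the factor $2^d(Cd/\sigma)^{dH}$ in place of $e^{d^2}$. This factor is at most $e^{d^2}$ for $H=\lfloor c\,d/\log(d/\sigma)\rfloor$.

**Step 4. General $N$.** The second term of the theorem needs proof only when $N$ is at least a large multiple of $\log d$, since $x_0$ and $w_0$ alone can force a peak bounded away from $1$. Apply Step 3 in dimension $d'=\min\{d,\lfloor N/2\rfloor\}$, which uses $2\lceil2d'/3\rceil\le N$ agents. Embed the instance in $\mathbb R^d$ by padding $A$, $B$, $\widehat B$, $x_0$ and the disturbances with zeros. This gives $H\ge c_\beta d'/\log d$.

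The condition $H\ge(d')^{1/3}$ is not needed here. Sections D.2 and D.3 use only that $H$ exceeds an absolute constant, and Step 3 does not use Lemma 4. Steps 2 and 4 together prove the theorem.

For completeness, the constant bound for small $N$ follows from a two-dimensional instance, embedded in the same way. Let agent 1 have the input $e_2$, let all other inputs be zero, and take $A=2e_1e_2^\top$ and $x_0=e_2$. Then the first coordinate of $x_1$ equals $2$ when $w_0=0$, whatever the controls are. This instance is admissible with $K=0$ whenever $\kappa(1-\gamma)\ge2$. For the remaining values of $\gamma$, take $A=(1-\gamma)e_1e_2^\top$ and $w_0=e_1$, which gives $\|x_1\|\ge2-\gamma$. ∎

## F Proof of Theorem 5

**Lower bound.** Use the instance of Theorem 3. The gain with $A-BK=0$ has $x_{t+1}^K=w_t$, so its total cost is at most $Ha^{-2H}\le1$. The agents pay at least $4^H$ with probability $1-e^{-cd}$.

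**Upper bound.** We use the following form of [2, Theorem 5.1 and Lemma 5.5]. Suppose a known system starts at zero, has bounded matrices and disturbances, and comes with a $(\kappa',\gamma')$-strongly stable gain, all these bounds being constants. For costs as in Section 4, a deterministic online algorithm keeps its controls of norm $O(\log T)$. Its regret against all $(\kappa',\gamma')$-strongly stable gains is at most $\sqrt T$ times a polynomial in $\log T$ and the dimensions.

By the polar decomposition, each agent may replace $B_i$ by the $d\times d$ matrix $(B_iB_i^\top)^{1/2}$. This preserves $G$ and the inputs the agent can produce. Each comparator corresponds to a gain with the same closed loop and no larger norm.

**Step 1. Stabilization.** Run the strategy of Theorem 1. Then apply the baseline for $O(\Phi^+)$ rounds, until $\|x_t\|\le5\kappa/\gamma$. The cost so far is at most $e^{C\Phi^+}$.

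**Step 2. Sharing the model.** An agent sends one bit by adding a vector of length $0$ or $3$ while the others play zero. A constant number of baseline rounds then restores $\|x_t\|\le5\kappa/\gamma$, so each bit costs $O(1)$. An agent with $B_i=0$ sends only zeros, which encode the zero matrix.

For a total cost of $O(Nd^2\log(NdT))$, all agents learn a common $\widetilde B$ with $\|\widetilde B-B\|\le c/T$. For small $c$, the baseline and every comparator are $(C,\gamma/8)$-strongly stable for $(A,\widetilde B)$.

**Step 3. Online control.** From the current round $t_1$ on, all agents run the same copy of the cited algorithm on $(A,\widetilde B)$, treating $x_{t_1}$ as its first disturbance. Each plays its own block of the output.

As in [24], we absorb the model error into the disturbance $\tilde w_t=w_t+(B-\widetilde B)u_t$. By induction, $\|u_t\|=O(\log T)$ and $\|\tilde w_t\|\le2$. So the cited regret bound holds against the trajectory $\tilde x^K$ of each comparator on the model $(A,\widetilde B,\tilde w)$.

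The difference $\delta_t=\tilde x_t^K-x_t^K$ satisfies

$$\delta_{t+1}=(A-BK)\delta_t+(B-\widetilde B)(u_t+K\tilde x_t^K).$$

Both comparator trajectories have norm $O(1)$, so $\|\delta_t\|\le C(1-\gamma)^{t-t_1}+O(\log T)/T$. Their total costs therefore differ by $O(\log T)$. Comparator costs before $t_1$ are nonnegative, so adding the costs of the three steps proves the bound. ∎
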